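\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input}}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\Fn}{\mathfrak F}
\newcommand{\hT}{\widehat T}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
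\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Selection of Observable Spaces for Kolmogorov Backward
Operators: Quasi-Optimality Among All Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Galerkin model of the backward solution operator of a Markov process needs
an observable space that is nearly invariant and nearly contains the
observables of interest. Xu, Valva, Gao, and Ishikawa proved that variational
selection is quasi-optimal within a candidate family. Their theorem assumes
that a nonconvex problem has been solved and that the learning and sampling
errors are controlled uniformly over the family. For reversible processes and
invertible measure-preserving systems, we remove the family and both
assumptions. Two semidefinite programs and a rounding procedure give a space
of dimension $O(\delta^{-4}m)$ that competes with every $m$-dimensional
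subspace of $L^2(\rho)$, with a leading factor $1+\delta$ times theirs. The
remainder is of order $\Delta+1/L$, where $\Delta$ is the learning error on one
Krylov space of depth $L$. A second variant has dimension below $(1+\delta)m$
and factor $O(1/\delta)$. No spectral gap is required, and the sampling error
stays multiplicative. We also show that a constant factor is NP-hard to attain
without extra dimensions, and that for general Markov chains even an
exponential factor is NP-hard to attain.
\end{abstract}

\noindent\textbf{Keywords.} Kolmogorov backward equation, Koopman operator,
invariant subspaces, semidefinite relaxation, Krylov spaces, almost commuting
matrices

\noindent\textbf{MSC codes.} 37M10, 47A15, 47A58, 68Q17, 90C22

\section{Introduction}

Reduced models of a dynamical system are often built from a few observables
whose evolution is almost closed. For a time-homogeneous Markov process,
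observables evolve over a lag $\tau$ by the linear operator
\[
  (Tf)(x)\coloneqq\mathbb E[f(X_{t+\tau})\mid X_t=x],
\]
which is the Koopman operator when the dynamics are deterministic. The
compression of $T$ to a finite-dimensional space $V$ gives good forecasts if
$TV$ lies close to $V$ and the observables to be forecast do too. The
difficulty is to find such a space.

Extended dynamic mode decomposition fixes the space in advance \cite{WKR}, and
dictionary learning trains it by nonconvex optimization \cite{LDBK}. Recent
methods prune a large dictionary by principal angles \cite{CBLBC,SC}, detect
nearly invariant subdictionaries by PageRank \cite{HLCL}, or minimize a
goal-oriented residual by Riemannian descent \cite{ZWN}. To our knowledge,
none of these algorithms comes with an approximation factor relative to the
best subspace of a prescribed dimension. Gap-free guarantees of that kind are
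known for block Krylov methods in low-rank approximation \cite{MM}, where the
target is a dominant singular subspace.

The closest result is the quasi-optimality theorem of Xu, Valva, Gao, and
Ishikawa \cite[Theorem~4.2]{XVGI}. They first learn an estimator $\hT$ of $T$.
They then minimize, over a family $\{V_\theta\}_{\theta\in\Theta}$ of
$m$-dimensional spaces, an empirical version of an objective $\cJ$ that
combines invariance and reconstruction. If $\hV$ is a minimizer up to a
tolerance $\zeta$ and $\eta_\Theta<1$, then
\begin{equation}\label{eq:old}
  \cJ(\hV)^{1/2}\le\frac{1+\eta_\Theta}{1-\eta_\Theta}
  \Bigl(\inf_{\theta\in\Theta}\cJ(V_\theta)^{1/2}
  +2\Delta_\Theta+\zeta^{1/2}\Bigr).
\end{equation}
Here $\Delta_\Theta$ and $\eta_\Theta$ are the largest learning and sampling
errors in the family. This leaves three questions open. The family may contain
no good space. Uniform control of the two errors is a hypothesis, which
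\cite{XVGI} does not verify for trainable neural dictionaries. Finally, no
algorithm is shown to attain a small $\zeta$.

We address these questions together when $T$ is self-adjoint or unitary. The
invariance defect is then the norm of a commutator, which is a convex function
of the projection onto the space. We prove three results.
\begin{itemize}
\item In any finite-dimensional search space, a polynomial-time algorithm
finds fewer than $(1+\delta)m$ observables whose span is within a factor
$O(1/\delta)$ of the best $m$-dimensional subspace, up to the learning error
(Theorem~\ref{thm:fixed}). This result also covers noninvertible
measure-preserving maps.
\item A Krylov space of the estimator, of depth $L$, can replace every
candidate family. Our main result (Theorem~\ref{thm:main}) computes in it a
space of dimension $O(\delta^{-4}m)$ with
\[
  \cJ(\hV)^{1/2}\le(1+\delta)\,\frac{1+\eta}{1-\eta}\,
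  \inf_{\substack{V\subset L^2(\rho)\\ \dim V\le m}}\cJ(V)^{1/2}
  +C\Bigl(\Delta+\frac1L\Bigr),
\]
where $\Delta$ and $\eta$ are the errors for that single Krylov space.
\item Unless $\mathrm P=\mathrm{NP}$, neither the extra dimensions nor the
restriction on $T$ can be dropped from such results (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:method}
describes the algorithm. The bounds are stated and discussed in
Section~\ref{sec:analysis}, and their limitations in
Section~\ref{sec:conclusion}. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $\rho$ be a probability measure on the state space $\Omega$, and let
$\cH\coloneqq L^2(\Omega,\rho;\mathbb R)$. Projections are orthogonal, $P_V$ is
the projection onto $V$, and $[A,B]\coloneqq AB-BA$. A self-adjoint operator
$H$ has spectral projections $\one_S(H)$ and positive and negative parts
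$H_\pm\ge0$. The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$. An index $n$ or
$c$ on a norm or projection names the inner product in which it is taken.

\subsection{The variational objective}

We use the definitions of \cite{XVGI}. The estimator $\hT$ is a linear map on
a space $\Fn$ of everywhere-defined square-integrable functions. Fix
observables $\cG=\{g_1,\dots,g_q\}\subset\Fn$ and a weight $\alpha>0$. For a
finite-dimensional $V\subset\cH$, put
\[
  \cI(V)\coloneqq\|(I-P_V)TP_V\|,\quad
  \cR(V)\coloneqq\max_j\|(I-P_V)g_j\|,\quad
  \cJ(V)\coloneqq\cI(V)^2+\alpha\cR(V)^2 .
\]
For $m\ge1$, our benchmarks are
\[
  \varepsilon_m(U)\coloneqq\inf\{\cJ(V)^{1/2}:V\subset U,\ \dim V\le m\},
  \qquad \varepsilon_m\coloneqq\varepsilon_m(\cH).
\]
Thus $\varepsilon_m$ is at most the infimum in \eqref{eq:old}, whatever the
family.

Sample points $x_k$ and positive weights $w_k$ define
$\ip uv_n\coloneqq\sum_{k=1}^nw_ku(x_k)v(x_k)$. For a finite-dimensional
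$U\subset\Fn$, let $W_U\coloneqq U+\hT U+\spanop\cG$. As in \cite{XVGI}, we
assume that $\|\cdot\|$ is a norm on $W_U$. The learning error is
$\Delta(U)\coloneqq\|(\hT-T)|_U\|$. The sampling error $\eta_U$ is the least
$\eta$ such that
\[
  (1-\eta)\|w\|^2\le\|w\|_n^2\le(1+\eta)\|w\|^2,\qquad w\in W_U .
\]
We write $\kappa(\eta)\coloneqq((1+\eta)/(1-\eta))^{1/2}$. For the search
space $U$ of the algorithm, we assume throughout that
\begin{equation}\label{eq:standing}
  \Delta(U)\le\tfrac12,\qquad \eta_U\le\eta_0,
\end{equation}
where $\eta_0\in(0,1)$ is known. The letter $C$ denotes constants that depend
only on $\eta_0$.

\subsection{Invariance and commutators}

We consider two classes of operators.
\begin{enumerate}[leftmargin=3em]
\item[(R)] $T$ is a self-adjoint contraction. This holds for every process
that is reversible with respect to $\rho$.
\item[(M)] $T$ is an isometry. This holds for every deterministic system that
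preserves $\rho$.
\end{enumerate}
For any operator $A$ and projection $Q$, the norm of $[A,Q]$ is the larger of
$\|(I-Q)AQ\|$ and $\|QA(I-Q)\|$. In particular, it is at most $\|A\|$. If $A$
is self-adjoint or orthogonal and $Q$ has finite rank, then
\begin{equation}\label{eq:comm}
  \|[A,Q]\|=\|(I-Q)AQ\| .
\end{equation}
In the orthogonal case this holds because, with $K=QAQ$, the squares of the
two norms are $\|Q-K^*K\|$ and $\|Q-KK^*\|$, which are equal.

For a finite-dimensional subspace $Y$, let $A^Y$ be the compression $P_YA|_Y$
in the self-adjoint case, and an orthogonal polar factor of the compression in
the orthogonal case. With $\epsilon=\|(I-P_Y)AP_Y\|$, we have
\begin{equation}\label{eq:compress}
  \|(A^Y-A)|_Y\|\le2\epsilon ,
\end{equation}
since in the orthogonal case the singular values of the compression lie in
$[1-\epsilon,1]$.

\section{Convex selection of the observable space}\label{sec:method}

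The method has three stages. It restores the structure of $T$ that learning
and sampling have destroyed, solves a convex relaxation, and rounds the
solution to a subspace.

\subsection{Calibration of the inner product}\label{sec:calibration}

One could symmetrize the empirical Galerkin matrix, or take its polar factor
as in \cite{Col}. This can create an additive error of order $\eta_U$ even
when $\hT=T$. We avoid it by first adjusting the inner product. Consider the
inner products $\ip\cdot\cdot_c$ on $W_U$ with
\[
  (1-\eta_0)\|w\|_c^2\le\|w\|_n^2\le(1+\eta_0)\|w\|_c^2 .
\]
Among them, minimize to an accuracy $\xi\in(0,1]$ the norm on
$(U,\|\cdot\|_n)$ of the bilinear form
\[
  b_c(u,v)\coloneqq
  \begin{cases}
    \ip{\hT u}{v}_c-\ip{u}{\hT v}_c&\text{in case (R)},\\
    \ip{\hT u}{\hT v}_c-\ip uv_c&\text{in case (M)}.
  \end{cases}
\]
This is a semidefinite program in the Gram matrix of $\ip\cdot\cdot_c$.

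We next define an operator $A$ on $(W_U,\ip\cdot\cdot_c)$. In case (R), let
$K_1$ and $K_2$ be the components of $\hT|_U$ in $U$ and in its orthogonal
complement, and set
\[
  A\coloneqq\begin{pmatrix}(K_1+K_1^*)/2&K_2^*\\K_2&0\end{pmatrix}.
\]
In case (M), write $\hT|_U=SR$ with $R\ge0$ on $U$ and an isometry
$S\colon U\to W_U$. Let $A$ be any orthogonal extension of $S$ to $W_U$.

\begin{lemma}[Calibration]\label{lem:cal}
In both cases, $\|(A-T)|_U\|\le C(\Delta(U)+\xi)$.
\end{lemma}

\subsection{Relaxation and rounding}

By \eqref{eq:comm}, the objective extends from projections to a convex
function of a matrix. Our first relaxation is taken over the $c$-self-adjoint
operators $P$ on $W_U$:
\begin{equation}\label{eq:sdp1}
  \min\ \|[A,P]\|_c^2+\alpha\max_j\|(I-P)g_j\|_c^2
  \quad\text{subject to}\quad 0\le P\le P_U^c,\quad \tr P\le m .
\end{equation}
Such constraints are familiar from sparse principal component analysis
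\cite{VCLR}. A solution need not have a spectral gap of constant size, so the
usual perturbation bound for thresholding its eigenvalues is not enough. We
round with the following two lemmas. In both, $A$ is any self-adjoint or
orthogonal operator on a finite-dimensional real Hilbert space. The
projections are constructed explicitly in Appendix~\ref{app:aux}.

\begin{lemma}[Rounding between spectral subspaces]\label{lem:round}
Let $P$ be self-adjoint and $a<b$. There is a projection $Q$ with
\[
  \one_{[b,\infty)}(P)\le Q\le\one_{(a,\infty)}(P),\qquad
  \|[A,Q]\|\le\frac{C_0}{b-a}\,\|[A,P]\|,
\]
where $C_0$ is an absolute constant.
\end{lemma}

This lemma is a tool, and we do not count it among our contributions. For
complex Hermitian matrices it is Davidson's form \cite{Dav} of Lin's theorem
\cite{Lin}, at the rate of Kachkovskiy and Safarov \cite{KS}. Real and other
symmetric versions of Lin's theorem appear in \cite{LS,Her}. We include a
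proof because we need a real construction that also covers orthogonal $A$. It
uses polar decompositions as in \cite{FR} and a localization in the spectrum
of $A$ as in \cite{Has,KS}.

\begin{lemma}[Low-rank cover]\label{lem:cover}
Let $S$ be an operator with $\|S\|\le1$, and let $0<\delta\le1$. There is a
projection $Q$ with
\[
  \rank Q\le64\pi\,\delta^{-4}\|S\|_{\HS}^2,\qquad
  \|(I-Q)S\|\le\delta,\qquad \|[A,Q]\|\le\delta\,\|[A,S]\| .
\]
\end{lemma}

\subsection{Computational realization}

The search space may be prescribed or generated from $\cG$. For the second
option, define the Krylov spaces
\[
  U_k\coloneqq\sum_{0\le j\le k}\hT^j\spanop\cG\quad\text{in case (R)},
  \qquad
  U_k\coloneqq\sum_{|j|\le k}\hT^j\spanop\cG\quad\text{in case (M)}.
\]
Whenever these are used in case (M), we assume that $T$ and $\hT$ are
invertible. An example is an invertible system whose estimator is composition
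with an invertible learned map.

Algorithm~\ref{alg} has two variants. Variant~I keeps the dimension close to
$m$. Variant~II keeps the leading constant close to one. It first finds a
nearly invariant space $Y$ that contains $\cG$ and may be large. With
$\kappa_0\coloneqq\kappa(\eta_0)$, it then solves, over all operators $P$ on
$Y$,
\begin{equation}\label{eq:sdp2}
  \min\ \|[A^Y,P]\|_n^2+\alpha\max_j\|(I-P)g_j\|_n^2
  \quad\text{subject to}\quad
  \|P\|_n\le\kappa_0,\quad\|P\|_{\HS,n}^2\le\kappa_0^2m .
\end{equation}
In the algorithm, $A^Y$ is formed and both lemmas are applied in
$\ip\cdot\cdot_c$.

\begin{algorithm}[htbp]
\caption{Convex selection of the observable space}\label{alg}
\begin{algorithmic}[1]
\Require $\hT$, the sample, $\cG$, $\alpha$, $m$, $\eta_0$, and
$\delta\in(0,1]$; either a search space $U$ and an accuracy $\xi\in(0,1]$, or
a depth $L\ge1$, in which case $U=U_L$ and $\xi=1/L$.
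\State Compute $\ip\cdot\cdot_c$ and $A$ as in Section~\ref{sec:calibration}.
\Statex \textbf{Variant I}
\State Find a feasible $\hP$ that solves \eqref{eq:sdp1} to accuracy $\xi^2$.
\State Apply Lemma~\ref{lem:round} to $A$ and $\hP$ with $a=1/(1+\delta)$ and
$b=(1+a)/2$. Return $\hV=\Ran Q$.
\Statex \textbf{Variant II} (for $U=U_L$)
\State Apply Lemma~\ref{lem:round} to $A$ and
$\chi\coloneqq L^{-1}\sum_{k=0}^{L-1}P^c_{U_k}$ with $a=0$ and $b=1$. Call the
range $Y$.
\State Find a feasible $\hP$ that solves \eqref{eq:sdp2} to accuracy $\xi^2$.
\State Apply Lemma~\ref{lem:cover} to $A^Y$ and $\kappa_0^{-2}\hP$ with
parameter $\delta/(4\kappa_0^4)$. Call the range $Z$.
\State Return $\hV=\{v\in Y:(I-\hP)v\in Z\}$.
\end{algorithmic}
\end{algorithm}

Each variant solves two semidefinite programs with bounded feasible sets and
explicit relative interior points. We count operations in real arithmetic and
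treat the standard matrix factorizations as primitives. For fixed $\eta_0$,
the cost is then polynomial in $n$, $q$, $\dim U$, $\log(1/\xi)$, and
$\log(2+\alpha\max_j\|g_j\|_n^2)$. The estimator is needed only on a basis of
$U$.

\section{Error analysis}\label{sec:analysis}

We first treat a prescribed search space and then compare with all subspaces
of $\cH$. The last subsection shows which restrictions are unavoidable. The
proofs are in Appendix~\ref{app:main}.

\subsection{Selection in a fixed search space}

\begin{theorem}[Quasi-optimality in polynomial time]\label{thm:fixed}
Assume \textup{(R)} or \textup{(M)}, and \eqref{eq:standing}. Variant~I
returns a space $\hV\subset U$ with $\dim\hV<(1+\delta)m$ and
\[
  \cJ(\hV)^{1/2}\le\frac C\delta\bigl(\varepsilon_m(U)+\Delta(U)+\xi\bigr).
\]
In particular, $\delta=1/m$ gives $\dim\hV\le m$ with the factor $Cm$.
\end{theorem}

If the family in \eqref{eq:old} consists of all $m$-dimensional subspaces of
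$U$, with $2\le m\le\dim U$, then $\Delta_\Theta=\Delta(U)$ and
$\eta_\Theta=\eta_U$. The learning and sampling errors in the two bounds are
therefore the same. The tolerance $\zeta$ of a nonconvex search has been
replaced by the accuracy of a convex solver.

\subsection{Comparison with all subspaces}

\begin{theorem}[Quasi-optimality without a candidate family]\label{thm:main}
Assume \textup{(R)}, or \textup{(M)} with $T$ and $\hT$ invertible. Let $U_L$
satisfy \eqref{eq:standing}, and put $\Delta\coloneqq\Delta(U_L)$ and
$\eta\coloneqq\eta_{U_L}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Variant~II returns $\hV\subset U_L$ with $\dim\hV\le C\delta^{-4}m$ and
\begin{equation}\label{eq:main}
  \cJ(\hV)^{1/2}\le(1+\delta)\,\kappa(\eta)^2\,\varepsilon_m
  +C\bigl(\Delta+L^{-1}\bigr).
\end{equation}
\item Variant~I returns $\hV\subset U_L$ with $\dim\hV<(1+\delta)m$ and
$\cJ(\hV)^{1/2}\le C\delta^{-1}(\varepsilon_m+\Delta+L^{-1})$.
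\item With no increase in dimension,
$\varepsilon_m(U_L)\le C(\varepsilon_m+\Delta+L^{-1})$.
\end{enumerate}
\end{theorem}

The constants do not depend on $m$, $q$, $L$, $\alpha$, the state space, or
the spectrum of $T$. The dimension bounds do not grow with $L$. The competing
spaces need not lie in $\Fn$, and neither the estimator nor the sample has to
be accurate on them. In particular, \eqref{eq:main} holds with $\varepsilon_m$
replaced by the infimum over any neural family, even one with
$\eta_\Theta\ge1$ or $\Delta_\Theta=\infty$.

The sampling error refers to one linear space of dimension at most $q(2L+2)$,
which is determined by $\hT$ and $\cG$. Concentration bounds for a fixed space
therefore apply to a fresh sample. With the optimal weighted sampling of
\cite{CM} for this space, $O(qL\log(2qL/p))$ points give $\eta\le1/2$ with
probability at least $1-p$. If $\|(\hT-T)f\|\le e\|f\|$ on $\Fn$ for some
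$e\in(0,1/2]$, then $L=\lceil1/e\rceil$ makes the remainder $O(e)$.

Since $\hV\subset U_L$, we have $\Delta(\hV)\le\Delta$ and
$\eta_{\hV}\le\eta$. The right-hand side of \eqref{eq:main} can thus take the
place of that of \eqref{eq:old} in the forecast bound of
\cite[Theorem~4.5]{XVGI}.

\begin{remark}[The order $1/L$ is sharp]
Let $T=\hT$ be the cyclic shift on $N=2L+2$ points with the uniform measure.
Take $m=N$ and $\alpha=1$, and let $\cG$ consist of a unit vector supported at
one point. Then $\varepsilon_m=0$ and $\cJ(\{0\})=1$, and all functions in
$U_L$ vanish at the opposite point. For $\{0\}\ne V\subset U_L$, let $v$ be a
complex unit eigenvector of $P_VT|_V$ with eigenvalue $\mu$. From
$\|Tv-\mu v\|\le\cI(V)$ we get $1-|\mu|\le\cI(V)$, and hence
$\|T|v|-|v|\|\le2\cI(V)$. Summing increments from the zero of $v$ gives
$1\le\max|v|\le2N\cI(V)$. So every $V\subset U_L$ has
$\cJ(V)^{1/2}\ge1/(4L+4)$, and no remainder $o(1/L)$ holds uniformly in $m$.
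\end{remark}

\begin{remark}[Noninvariant sampling measures]
Suppose that (R) or (M) holds for another measure $\rho'$, with
$\gamma^{-1}\le d\rho/d\rho'\le\gamma$ for a known $\gamma$, and that
$\gamma\Delta(U)\le1/2$. After the weights are divided by $\gamma$, the
sampling error in $L^2(\rho')$ is at most $1-(1-\eta_0)/\gamma^2$. Applying
the results in $L^2(\rho')$ shows that Theorem~\ref{thm:fixed} and
Theorem~\ref{thm:main}(ii),(iii) remain valid in $L^2(\rho)$, with $C$
depending also on $\gamma$.
\end{remark}

\subsection{Limits of efficient selection}

The obstructions already appear with exact data. An instance consists of
rational $\cG$ and $\alpha$, an integer $m$, and a rational transition matrix
$T$ on $N$ states. We require that $T$ be the lag-$\tau$ matrix of a
continuous-time chain whose invariant measure $\rho$ is uniform. The output is
a rational basis of a space $V$.

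\begin{theorem}[Hardness]\label{thm:hard}
Fix $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
achieves either of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\dim V\le m$ and $\cJ(V)^{1/2}\le c\,\varepsilon_m$ for all reversible
instances.
\item $\dim V\le cm$ and $\cJ(V)^{1/2}\le2^N\varepsilon_m$ for all instances
with $q=1$.
\end{enumerate}
\end{theorem}

By (i), the factor in Theorem~\ref{thm:fixed} cannot stay bounded as
$\delta\to0$ for any algorithm whose cost is polynomial uniformly in $\delta$.
By (ii), the bound \eqref{eq:old} has no efficient counterpart for arbitrary
Markov operators, even with a constant multiple of the dimension.

\section{Conclusion}\label{sec:conclusion}

For reversible and for invertible measure-preserving dynamics, the observable
space can be selected by convex optimization in one Krylov space of the
estimator. The result competes with all subspaces of a given dimension. Its
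leading factor can be brought arbitrarily close to the one previously known
for an ideal search in a candidate family.

The results do not contain \eqref{eq:old}, which applies to every bounded $T$,
keeps the dimension $m$, and allows nonlinear estimators.
Theorem~\ref{thm:hard} accounts for the first two differences. The errors
$\Delta(U_L)$ and $\Delta_\Theta$ are measured on different spaces, and
neither dominates the other in general. For chaotic systems $\Delta(U_L)$ may
grow quickly with $L$, and Theorem~\ref{thm:fixed} may then be the more useful
bound. Our constants are large, we do not know the optimal power of $\delta$ in
the dimension, and we report no numerical experiments.

\appendix

\section{Calibration and rounding}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:cal}}

The $L^2(\rho)$ inner product is feasible. Its form $b_c$ would vanish with
$T$ in place of $\hT$, so it is bounded by $3\Delta(U)\|u\|\|v\|$. The three
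norms on $W_U$ are equivalent up to $C$. Hence the computed inner product
satisfies $|b_c(u,v)|\le\sigma\|u\|_c\|v\|_c$ on $U$, with
$\sigma=C(\Delta(U)+\xi)$. In case (R), $(A-\hT)|_U=(K_1^*-K_1)/2$ has
$c$-norm at most $\sigma/2$. In case (M),
$\|(A-\hT)|_U\|_c=\|I-R\|_c\le\|I-R^2\|_c\le\sigma$. Passing to the
$L^2(\rho)$ norm and adding $\Delta(U)$ proves the lemma. \qed

\subsection{Averaging over a grid}

In the rest of this appendix, constants are absolute and we work on the
complexified space.

\begin{lemma}\label{lem:avg}
Let $u$ be unitary with $u^N=I$, let $S$ be an operator, and let $t>0$. Put
\[
  \Sigma\coloneqq\frac1N\sum_{j=0}^{N-1}u^jSS^*u^{-j},\qquad
  Q_0\coloneqq\one_{(t,\infty)}(\Sigma).
\]
Then $Q_0$ commutes with $u$, $\rank Q_0\le\|S\|_{\HS}^2/t$, and
\[
  \|(I-Q_0)S\|\le2\max\bigl\{t^{1/2},\,(tN\|[u,S]\|)^{1/3}\bigr\}.
\]
\end{lemma}

\begin{proof}
The operator $\Sigma\ge0$ commutes with $u$ and has trace $\|S\|_{\HS}^2$,
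which gives the first two claims. For a unit vector $y\in\ker Q_0$, let
$\phi_j=\|S^*u^{-j}y\|$ and $\lambda=\|[u,S]\|$. The mean of the $\phi_j^2$ is
at most $t$, and $|\phi_{j+1}-\phi_j|\le\lambda$. Thus $\phi_j\ge\phi_0/2$ for
at least $\min\{N,\phi_0/(2\lambda)\}$ indices. It follows that
$t\ge\frac14\phi_0^2\min\{1,\phi_0/(2N\lambda)\}$, which is the last claim.
\end{proof}

The average $\Sigma$ is the block-diagonal part of $SS^*$ with respect to the
eigenspaces of $u$, so the cost of computing it does not depend on $N$.

In the self-adjoint case, Lemmas~\ref{lem:round} and \ref{lem:cover} are
invariant under scaling of $A$, and we assume $\|A\|\le1$. Let $N\ge4$ be even
and $h\coloneqq2\pi/N$. Define a self-adjoint $B$ with spectrum in
$(-N/2,N/2]$ by $A=hB$ in the self-adjoint case and by $A=e^{ihB}$ in the
orthogonal case. In both cases $\|[e^{ihB},S]\|\le\|[A,S]\|$ for every $S$.

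A \emph{grid approximation} of $B$ is a self-adjoint $B_0$ with integer
spectrum and $\|B-B_0\|\le1$, for which $A_0\coloneqq hB_0$, respectively
$A_0\coloneqq e^{ihB_0}$, is real. Then $u\coloneqq e^{ihB_0}$ satisfies
$u^N=I$ and $\bar u\in\{u,u^{-1}\}$. Moreover, $\|A-A_0\|\le h$ and
$\|e^{ihB}-u\|\le h$. The operator $A_0$ is a function of $u$; in the
self-adjoint case this uses $1+h<\pi$. For a real $S$ with $\|S\|\le1$, the
projection $Q_0$ of Lemma~\ref{lem:avg} is therefore real, and
\begin{equation}\label{eq:grid}
  \|[A,Q_0]\|=\|[A-A_0,Q_0]\|\le h,\qquad
  N\|[u,S]\|\le2\pi\bigl(2+\|[A,S]\|/h\bigr).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\epsilon=\|[A,S]\|\le2$. If $\epsilon=0$, then $A$ commutes with $SS^*$,
and we take $Q=\one_{(\delta^2,\infty)}(SS^*)$. Otherwise take the least even
$N\ge4$ with $h\le\delta\epsilon$, so that $h\ge\delta\epsilon/2$. Rounding the
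eigenvalues of $B$ toward zero gives a grid approximation. By \eqref{eq:grid},
$N\|[u,S]\|\le8\pi/\delta$. The projection $Q_0$ of Lemma~\ref{lem:avg} with
$t=\delta^4/(64\pi)$ has all three properties. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

If $f\in C^2(\mathbb R)$ has a compactly supported derivative and $H$ is
self-adjoint, then
\begin{equation}\label{eq:smooth}
  \|[A,f(H)]\|\le C_f\|[A,H]\| .
\end{equation}
Indeed, $f'$ has an integrable Fourier transform, and
$\|[A,e^{isH}]\|\le|s|\,\|[A,H]\|$.

Fix a smooth nondecreasing $\varphi$ that equals $-1$ on $(-\infty,0]$ and $1$
on $[1,\infty)$. Put $H=\varphi((P-a)/(b-a))$ and $\beta=\|[A,H]\|$. By
\eqref{eq:smooth}, it suffices to find a real projection $Q$ with
$\|[A,Q]\|\le C\beta$ that equals $I$ on $\ker(H-I)$ and $0$ on $\ker(H+I)$.

Let $\nu\in(0,1)$ be a small absolute constant, to be fixed at the end. If
$\beta=0$ or $\beta\ge\nu$, take $Q=\one_{(0,\infty)}(H)$. Otherwise choose an
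even $N\ge4$ with $\beta/\nu\le h\le2\beta/\nu$. We write $X\approx Y$ if
$\|X-Y\|\le\omega(\nu)$ for a universal function $\omega$ that tends to zero as
$\nu\to0$. We use two rules.
\begin{enumerate}[label=(\alph*)]
\item Let $S,X,Y$ be bounded by absolute constants, with $X,Y$ self-adjoint
and $SX\approx YS$. Then $Sf(X)\approx f(Y)S$ for each fixed continuous $f$.
\item $f(B)H\approx Hf(B)$, uniformly over all $N$-periodic $2$-Lipschitz
functions $f$ with $|f|\le1$.
\end{enumerate}
Rule (a) follows by polynomial approximation. For (b), we use the theorem of
Aleksandrov and Peller \cite{AP}: if $|g(z)-g(z')|\le|z-z'|^{1/2}$ on the unit
circle, then $\|g(v)-g(v')\|\le C\|v-v'\|^{1/2}$ for all unitaries $v,v'$.
Write $f(x)=g(e^{ihx})$, where $g$ has H\"older constant at most $Ch^{-1/2}$.
Take $v=e^{ihB}$ and $v'=e^{iH}ve^{-iH}$, so that $\|v-v'\|\le\beta$. This
gives $\|[f(B),e^{\pm iH}]\|\le C\nu^{1/2}$. Now (b) follows from (a) and
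$H=\arcsin(\sin H)$.

\emph{Step 1: a grid approximation adapted to $H$.}
For $-N/2\le k<N/2$, let $\Pi_k=\one_{(k,k+1)}(B)$. Put
\[
  \Pi=\sum_k\Pi_k,\qquad K=\lfloor B\rfloor,\qquad X=B-K-\tfrac12,\qquad
  H'=\sum_k\Pi_kH\Pi_k .
\]
On $\Ran\Pi_k$ we have $X=\pm(\dist(B,2\mathbb Z)-\frac12)$, so
$XH'\approx H'X$ by (b).

On each $\Ran\Pi_k$, take a polar decomposition $X+iH'=wR$ with $w$ unitary.
Write $w=w_1+iw_2$ with $w_1,w_2$ self-adjoint and commuting. Since $X+iH'$ is
almost normal, $R^2\approx wR^2w^*$, and (a) gives $wR\approx Rw$. Hence
$X\approx w_1R$ and $H'\approx w_2R$. By (a), the positive operator
$R^{1/2}|w_1|R^{1/2}\approx|w_1|R$ has square $\approx X^2$. Therefore
$|X|\approx|w_1|R$ and $X_+\approx(w_1)_+R$, and likewise
$H'_+\approx(w_2)_+R$. Set $E=\one_{(0,\infty)}(w_1)$ and
$F=\one_{(0,\infty)}(w_2)$ on each block, and $E=F=0$ on $\ker\Pi$. These
projections commute with each other and with $K$, and
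\begin{equation}\label{eq:EF}
  EX\approx X_+,\qquad FH'\approx H'_+ .
\end{equation}
The errors do not accumulate, because the blocks are orthogonal.

We make these choices compatible with the real structure. In the self-adjoint
case, $X+iH'$ is complex symmetric on each block. The Takagi factorization
gives a symmetric $w$, so $w_1$ and $E$ are real. In the orthogonal case,
conjugation exchanges $\Pi_k$ and $\Pi_{-k-1}$, fixes $H'$, and reverses the
sign of $X\Pi$. We construct the blocks $E_k,F_k$ as above for $k\ge0$, and
set $E_{-k-1}=\Pi_{-k-1}-\overline{E_k}$ and $F_{-k-1}=\overline{F_k}$. This
preserves \eqref{eq:EF} and makes $e^{ih(K+E)}$ real. In both cases
$B_0\coloneqq K+E$ is a grid approximation, since $B-B_0=X+\frac12-E$.

From \eqref{eq:EF} we get $E|X|\approx X_+\approx|X|E$, and
\begin{equation}\label{eq:cross}
  H'_+EH'_-\approx-H'FE(I-F)H'=0 .
\end{equation}

\emph{Step 2: $H_+u^jH_-\approx0$ uniformly in $j\in\mathbb Z$.}
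Put $p=I-2|X|$ and
\[
  S_j=e^{ijhK}p,\qquad S_j'=2e^{ijhK}\bigl(X_-+e^{ijh}X_+\bigr).
\]
As functions of $B$, both are continuous across the integers, and both are
covered by (b). Thus $H_+S_jH_-\approx0$ and $H_+S_j'H_-\approx0$. From
$u^j=e^{ijhK}(I+(e^{ijh}-1)E)$ and $E|X|\approx X_+$ we obtain
\[
  u^j=u^jp+2u^j|X|\approx S_j+(e^{ijh}-1)ES_j+S_j' .
\]
It remains to treat $ES_j$. Since $p=p\Pi$, rule (b) gives
\[
  pH'=\frac1N\sum_{l=0}^{N-1}S_lHe^{-ilhK}\Pi\approx Hp\approx pH .
\]
Taking adjoints gives $H'p\approx pH$ as well. Because $H'$ commutes with $K$,
it follows that $S_jH'\approx H'S_j\approx S_jH\approx HS_j$. By (a),
$S_jH_-\approx H'_-S_j\approx S_jH'_-$ and $H_+S_j\approx S_jH'_+$. Also
$ES_j\approx S_jE$. Together with \eqref{eq:cross}, this yields
\[
  H_+ES_jH_-\approx H_+S_jEH'_-\approx S_jH'_+EH'_-\approx0 .
\]

\emph{Step 3: the projection.}
Apply Lemma~\ref{lem:avg} with $S=H_+^3$. By Step~2,
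$\|\Sigma H_-\|\le\omega_0(\nu)$ for a universal positive $\omega_0$ that tends
to zero. Take $t=\omega_0(\nu)^{1/2}$. Then
$\|Q_0H_-\|\le t^{-1}\|\Sigma H_-\|\le t$. By \eqref{eq:smooth} and
\eqref{eq:grid}, $N\|[u,S]\|\le C$. Hence $(I-Q_0)H_+^3\approx0$, and (a) gives
$(I-Q_0)H_+\approx0$. Thus $Q_0H\approx H_+\approx HQ_0$.

Define the real self-adjoint operator
\[
  M\coloneqq H+(I-H^2)(2Q_0-I)(I-H^2).
\]
It equals $\pm I$ on $\ker(H\mp I)$, and $\|[A,M]\|\le5\beta+2h$ by
\eqref{eq:grid}. Moreover,
\[
  (2Q_0-I)M\approx|H|+(I-H^2)^2\ge\tfrac34I .
\]
Fix $\nu$ so small that $M$ has no spectrum in $(-\frac12,\frac12)$. Then
$Q\coloneqq\one_{(0,\infty)}(M)$ is a fixed smooth function of $M$. By
\eqref{eq:smooth}, $\|[A,Q]\|\le C(\beta+h)\le C\beta$. \qed

\section{Proofs of the main results}\label{app:main}

We have $\cI(V)=\sup_{0\ne v\in V}\dist(Tv,V)/\|v\|$ and
$\cR(V)=\max_j\dist(g_j,V)$. Consequently, replacing $T$ by an operator $A'$
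changes $\cJ(V)^{1/2}$ by at most $\|(A'-T)|_V\|$. Passing to an equivalent
norm changes it by at most a constant factor.

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $\cJ_c$ be the objective formed with $A$ and $\ip\cdot\cdot_c$, and let
$\sigma=\Delta(U)+\xi$. By Lemma~\ref{lem:cal}, every $V\subset U$ satisfies
\begin{equation}\label{eq:transfer}
  \cJ_c(V)^{1/2}\le C\bigl(\cJ(V)^{1/2}+\sigma\bigr),\qquad
  \cJ(V)^{1/2}\le C\bigl(\cJ_c(V)^{1/2}+\sigma\bigr).
\end{equation}
Let $\cF_c$ be the objective of \eqref{eq:sdp1}. If $V\subset U$ and
$\dim V\le m$, then $P^c_V$ is feasible, and $\cF_c(P^c_V)=\cJ_c(V)$ by
\eqref{eq:comm}. Hence $\cF_c(\hP)^{1/2}\le C(\varepsilon_m(U)+\sigma)$.

Since $\tr\hP\le m$, fewer than $m/a=(1+\delta)m$ eigenvalues of $\hP$ exceed
$a$, and their eigenvectors lie in $U$. So $\hV\subset U$ and
$\dim\hV<(1+\delta)m$. Because $b-a=1-b\ge\delta/4$, Lemma~\ref{lem:round}
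gives
\[
  \|[A,Q]\|_c\le\frac{4C_0}\delta\|[A,\hP]\|_c,\qquad
  \|(I-Q)g_j\|_c\le\|\one_{(-\infty,b)}(\hP)g_j\|_c
  \le\frac4\delta\|(I-\hP)g_j\|_c .
\]
Thus $\cJ_c(\hV)^{1/2}\le C\delta^{-1}\cF_c(\hP)^{1/2}$, and
\eqref{eq:transfer} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\beta=\Delta+1/L$ and $\kappa=\kappa(\eta)$.

\emph{Step 1: the space $Y$ is nearly invariant.}
The operator $\chi$ is an average of nested projections, as in the
construction of quasicentral approximate units \cite{Arv}. Write
$P_k=P^c_{U_k}$ and $P_{-1}=0$. Let $\hT^\sharp=\hT$ in case (R) and
$\hT^\sharp=\hT^{-1}$ in case (M). On $U_{L-1}$, both $\hT$ and $\hT^\sharp$
have $c$-norm at most $C$, and they differ from $A$ and $A^*$, respectively,
by at most $C\beta$. For $\hT$ this follows from Lemma~\ref{lem:cal}. For
$\hT^{-1}$, let $x\in U_{L-1}$ and $v=\hT^{-1}x\in U_L$. Then
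$\|x\|\ge(1-\Delta)\|v\|$ and
$\|A^*x-v\|_c=\|(\hT-A)v\|_c\le C\beta\|x\|_c$.

For $S\in\{\hT,\hT^\sharp\}$ and $0\le k<L$, the inclusions
$SU_j\subset U_{j+1}$ give
\[
  (I-P_k)SP_k=(P_{k+1}-P_k)S(P_k-P_{k-1}).
\]
These operators have mutually orthogonal ranges and mutually orthogonal
initial spaces. Their sum therefore has norm at most $C$. Now average the
identity
\[
  [A,P_k]=(I-P_k)AP_k-\bigl((I-P_k)A^*P_k\bigr)^*
\]
over $k$ to get $\|[A,\chi]\|_c\le C\beta$. By Lemma~\ref{lem:round},
$U_0\subset Y\subset U_{L-1}$ and $\|[A,P^c_Y]\|_c\le C\beta$. From
\eqref{eq:compress} and Lemma~\ref{lem:cal} we conclude that
\begin{equation}\label{eq:Y}
  \cG\subset Y,\qquad \cI(Y)\le\|(A^Y-T)|_Y\|\le C\beta .
\end{equation}

\emph{Step 2: compression of an arbitrary competitor.}
Let $V\subset\cH$ have dimension at most $m$, and put $P_\star=P_YP_V|_Y$, with
projections in $L^2(\rho)$. Then $0\le P_\star\le I$ and $\rank P_\star\le m$.
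Since $T$ is self-adjoint or orthogonal, \eqref{eq:comm} gives
$\|[T,P_YP_VP_Y]\|\le\cI(V)+2\cI(Y)$. The compression of this commutator to
$Y$ is $[P_YT|_Y,P_\star]$. Also $(I-P_\star)g_j=P_Y(I-P_V)g_j$. Hence, for
every operator $A'$ on $Y$ with $\|(A'-T)|_Y\|\le C\beta$,
\begin{equation}\label{eq:star}
  \|[A',P_\star]\|\le\cI(V)+C\beta,\qquad
  \|(I-P_\star)g_j\|\le\cR(V).
\end{equation}

\emph{Step 3: proof of \textup{(iii)} and \textup{(ii)}.}
Take $A'=T^Y$, formed in $L^2(\rho)$. This is admissible by
\eqref{eq:compress} and \eqref{eq:Y}. Apply Lemma~\ref{lem:round} to $A'$ and
$P_\star$ with $a=0$ and $b=1/2$. The range $V'$ of the resulting projection
lies in $\Ran P_\star\subset U_L$, so $\dim V'\le m$. By \eqref{eq:star},
$\cI(V')\le C(\cI(V)+\beta)$ and $\cR(V')\le2\cR(V)$. Taking the infimum over
$V$ proves (iii). Part (ii) follows from (iii) and Theorem~\ref{thm:fixed}.

\emph{Step 4: the value of the second relaxation.}
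Let $\cF_n$ be the objective of \eqref{eq:sdp2}, and let $\cF$ be the same
expression in the $L^2(\rho)$ norm. Then
$\kappa^{-2}\cF\le\cF_n\le\kappa^2\cF$. The operator $P_\star$ is feasible,
because $\|P_\star\|_n\le\kappa$ and $\rank P_\star\le m$. By \eqref{eq:star}
with $A'=A^Y$,
\[
  \cF(\hP)^{1/2}\le\kappa\bigl(\cF_n(P_\star)^{1/2}+L^{-1}\bigr)
  \le\kappa^2\cJ(V)^{1/2}+C\beta .
\]
Since $V$ is arbitrary,
\begin{equation}\label{eq:value}
  \cF(\hP)^{1/2}\le\kappa^2\varepsilon_m+C\beta .
\end{equation}

\emph{Step 5: proof of \textup{(i)}.}
Passing from $\|\cdot\|_n$ to either of the other two norms changes operator
and Hilbert--Schmidt norms by a factor of at most $\kappa_0$. Thus
$S=\kappa_0^{-2}\hP$ has $\|S\|_c\le1$ and $\|S\|_{\HS,c}^2\le m$, and
$\|I-\hP\|\le2\kappa_0^2$. With $\epsilon\coloneqq\|[A^Y,\hP]\|$, we also have
$\|[A^Y,S]\|_c\le\epsilon$. Lemma~\ref{lem:cover} gives
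$\dim Z\le C\delta^{-4}m$. Its other two bounds read, in the $L^2(\rho)$ norm,
\begin{equation}\label{eq:Z}
  \|(I-P_Z)\hP\|\le\frac\delta4,\qquad
  \dist(A^Yz,Z)\le\frac{\delta\epsilon}{4\kappa_0^2}\|z\|\quad(z\in Z).
\end{equation}

Consider $\Lambda\coloneqq(I-P_Z)(I-\hP)\colon Y\to Y\ominus Z$, whose kernel
is $\hV$. By \eqref{eq:Z}, its restriction $\Lambda_0$ to $Y\ominus Z$ is
invertible, with $\|\Lambda_0^{-1}\|\le(1-\delta/4)^{-1}$. In particular,
$\dim\hV=\dim Z$. For $x\in Y$ we have $x-\Lambda_0^{-1}\Lambda x\in\hV$, and
so
\[
  \dist(x,\hV)\le\frac{\dist((I-\hP)x,Z)}{1-\delta/4}.
\]
For $x=g_j$, the numerator is at most $\|(I-\hP)g_j\|$. For $x=A^Yv$ with
$v\in\hV$, use the identity
\[
  (I-\hP)A^Yv=[A^Y,\hP]v+A^Y(I-\hP)v .
\]
Since $(I-\hP)v\in Z$, \eqref{eq:Z} bounds the numerator by
$(1+\delta/2)\epsilon\|v\|$. As $(1+\delta/2)/(1-\delta/4)\le1+\delta$, these
two estimates and \eqref{eq:Y} give
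\[
  \cJ(\hV)^{1/2}\le(1+\delta)\cF(\hP)^{1/2}+C\beta .
\]
Inserting \eqref{eq:value} proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two published results.
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item Given nonnegative integer costs $a_{ji}$ and $p<d$, consider the
minimization of $\max_j\sum_{i\in S}a_{ji}$ over the $p$-element sets
$S\subset\{1,\dots,d\}$. Unless $\mathrm P=\mathrm{NP}$, it has no
polynomial-time constant-factor approximation \cite{KKZ}.
\item Fix $c\ge1$. Given $m$ and a family of sets covering $\{1,\dots,r\}$, it
is NP-hard to distinguish the case in which $m$ of the sets form a partition
from the case in which no cover has at most $cm$ sets \cite{BGLR,ABSS}.
\end{enumerate}

\emph{A chain with prescribed eigenvectors.}
Let $f_1,\dots,f_d$ be a rational basis of $\mathbb R^d$. Take
$\Omega=\{\pm1,\dots,\pm d\}$ and $N=2d$. Identify $\mathbb R^d$ with the odd
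functions on $\Omega$, so that $\|x\|^2=d^{-1}\sum_ix_i^2$. Let $M$ vanish on
even functions and satisfy $Mf_k=kf_k$, and let $\Pi$ be the projection onto
constants. For a rational $t$ with $0<t\le1/(8N\|M\|)$, put
\[
  T=\tfrac12(I+\Pi)+tM .
\]
Its logarithm $-(\log2)(I-\Pi)+\log(I+2tM)$ has zero row and column sums. Its
off-diagonal entries are at least $(\log2)/N-4t\|M\|>0$. Thus $T$ is an
admissible transition matrix, and it is reversible if the $f_k$ form the
standard basis.

The distinct eigenvalues $\frac12,\frac12+t,\dots,\frac12+dt,1$ are at least
$t$ apart. Every invariant subspace is therefore the sum of a space of even
functions and the span of some of the $f_k$. Let $G$ fix the even functions
and map the standard basis vector $e_k$ to $f_k$. Then $D=G^{-1}TG$ is
symmetric. Put $\gamma=\|G\|\|G^{-1}\|$ and $\Gamma=1+\max_j\|g_j\|$, and
choose a rational $\alpha>0$ with $\alpha\le t^2/(4N\gamma^4\Gamma^2)$. Both
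$t$ and $\alpha$ can be chosen in polynomial time.

\emph{Reduction to invariant subspaces.}
We claim that for every $V$ there is an invariant subspace $E$ with
\begin{equation}\label{eq:rigid}
  \dim E\le\dim V,\qquad \alpha\cR(E)^2\le2\cJ(V).
\end{equation}
Let $P'$ be the projection onto $G^{-1}V$, and let $P''$ be its block-diagonal
part with respect to the eigenspaces of $D$. By \eqref{eq:comm},
$\|[D,P']\|\le\gamma\cI(V)$. Hence
\[
  \|P'-P''\|\le t^{-1}\|[D,P']\|_{\HS}
  \le\theta\coloneqq\sqrt N\gamma\,\cI(V)/t .
\]
If $\theta<1/2$, then $P_0=\one_{(1/2,\infty)}(P'')$ commutes with $D$, has the
rank of $P'$, and satisfies $\|P_0-P'\|\le2\theta$. In this case put
$E=G\Ran P_0$. If $\theta\ge1/2$, put $E=\{0\}$. In both cases
\[
  \cR(E)\le\cR(V)+2\gamma\theta\Gamma\le\cR(V)+\alpha^{-1/2}\cI(V),
\]
which proves \eqref{eq:rigid}.

\emph{Proof of \textup{(i)}.}
Take an instance of (H1) with optimal value $a_\star$. Set $f_k=e_k$,
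$g_j=(\lceil\sqrt{a_{ji}}\rceil)_{i}$, and $m=d-p$. The squared entries of
$g_j$ lie between $a_{ji}$ and $4a_{ji}$. Omitting an optimal set of basis
vectors gives $\varepsilon_m^2\le4\alpha a_\star/d$.

Let $V$ be as in (i), and let $S$ consist of $p$ indices with the smallest
values of $\|P_Ve_k\|$. Here $G=I$. The space $E$ above is either zero or
contains exactly those $e_k$ with $\|P_Ve_k\|^2>\|e_k\|^2/2$. Since
$\dim E\le d-p$, it omits all $e_k$ with $k\in S$. By \eqref{eq:rigid}, the
cost of $S$ is at most $d\,\cR(E)^2\le8c^2a_\star$. This is a constant-factor
approximation for (H1).

\emph{Proof of \textup{(ii)}.}
We adapt the reduction from exact cover to sparse approximation \cite{Nat}.
Take an instance of (H2) with incidence vectors $b_1,\dots,b_s\in\{0,1\}^r$.
Put $d=r+s$ and $\mu=2^{-N}/(2m)$. Use the basis consisting of $(b_k,\mu e_k)$
for $k\le s$ and $(e_l,0)$ for $l\le r$. The single observable is
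$g=((1,\dots,1),0)$.

If $m$ sets form a partition, their basis vectors span an invariant subspace
with $\cR^2\le\mu^2m/d$. A space $V$ as in (ii) then has
$\cJ(V)\le4^N\alpha\mu^2m/d\le\alpha/(4d)$.

Suppose instead that no cover has at most $cm$ sets. The same is true when
singletons are allowed, since each singleton lies in a set of the family. For
every invariant $E$ with $\dim E\le cm$, some coordinate $l\le r$ therefore
vanishes on the odd part of $E$. This gives $\cR(E)^2\ge1/d$, and
\eqref{eq:rigid} yields $\cJ(V)\ge\alpha/(2d)$.

The inequality $\cJ(V)\le\alpha/(4d)$ amounts to a semidefiniteness test for
rational matrices, so it can be decided in polynomial time. This decides
(H2). \qed

\begin{thebibliography}{99}\small

\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller, \emph{Operator
H\"older--Zygmund functions}, Adv. Math., 224 (2010), pp.~910--966.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, \emph{The
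hardness of approximate optima in lattices, codes, and systems of linear
equations}, J. Comput. System Sci., 54 (1997), pp.~317--331.

\bibitem{Arv} W.~Arveson, \emph{Notes on extensions of $C^*$-algebras}, Duke
Math. J., 44 (1977), pp.~329--355.

\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell,
\emph{Efficient probabilistically checkable proofs and applications to
approximation}, in Proc. 25th ACM STOC, 1993, pp.~294--304.

\bibitem{CM} A.~Cohen and G.~Migliorati, \emph{Optimal weighted least-squares
methods}, SMAI J. Comput. Math., 3 (2017), pp.~181--203.

\bibitem{Col} M.~J. Colbrook, \emph{The mpEDMD algorithm for data-driven
computations of measure-preserving dynamical systems}, SIAM J. Numer. Anal.,
61 (2023), pp.~1585--1608.

\bibitem{CBLBC} G.~Conradie, N.~Boull\'e, J.-C. Loiseau, S.~L. Brunton, and
M.~J. Colbrook, \emph{Trustworthy Koopman operator learning: Invariance
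diagnostics and error bounds}, arXiv:2603.15091, 2026.

\bibitem{Dav} K.~R. Davidson, \emph{Almost commuting Hermitian matrices},
Math. Scand., 56 (1985), pp.~222--240.

\bibitem{FR} P.~Friis and M.~R{\o}rdam, \emph{Almost commuting self-adjoint
matrices: A short proof of Huaxin Lin's theorem}, J. Reine Angew. Math., 479
(1996), pp.~121--131.

\bibitem{Has} M.~B. Hastings, \emph{Making almost commuting matrices commute},
Comm. Math. Phys., 291 (2009), pp.~321--345.

\bibitem{Her} D.~Herrera, \emph{A projection characterization and symmetry
bootstrap for elements of a von Neumann algebra that are nearby commuting
elements}, arXiv:2412.20795.

\bibitem{HLCL} H.~Hong, Q.~Li, M.~J. Colbrook, and H.~Lyu, \emph{Finding
Koopman invariant subspaces via personalized PageRank}, arXiv:2605.24666,
2026.

\bibitem{KS} I.~Kachkovskiy and Y.~Safarov, \emph{Distance to normal elements
in $C^*$-algebras of real rank zero}, J. Amer. Math. Soc., 29 (2016),
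pp.~61--80.

\bibitem{KKZ} A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski,
\emph{Approximating the min--max (regret) selecting items problem}, Inform.
Process. Lett., 113 (2013), pp.~23--29.

\bibitem{LDBK} Q.~Li, F.~Dietrich, E.~M. Bollt, and I.~G. Kevrekidis,
\emph{Extended dynamic mode decomposition with dictionary learning: A
data-driven adaptive spectral decomposition of the Koopman operator}, Chaos,
27 (2017), 103111.

\bibitem{Lin} H.~Lin, \emph{Almost commuting selfadjoint matrices and
applications}, Fields Inst. Commun., 13 (1997), pp.~193--233.

\bibitem{LS} T.~A. Loring and A.~P.~W. S{\o}rensen, \emph{Almost commuting
self-adjoint matrices: The real and self-dual cases}, arXiv:1012.3494.

\bibitem{MM} C.~Musco and C.~Musco, \emph{Randomized block Krylov methods for
stronger and faster approximate singular value decomposition}, in Adv. Neural
Inf. Process. Syst. 28, 2015.

\bibitem{Nat} B.~K. Natarajan, \emph{Sparse approximate solutions to linear
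systems}, SIAM J. Comput., 24 (1995), pp.~227--234.

\bibitem{SC} D.~Shah and J.~Cort\'es, \emph{Subspace pruning via principal
vectors for accurate Koopman-based approximations}, arXiv:2605.13135, 2026.

\bibitem{VCLR} V.~Q. Vu, J.~Cho, J.~Lei, and K.~Rohe, \emph{Fantope projection
and selection: A near-optimal convex relaxation of sparse PCA}, in Adv. Neural
Inf. Process. Syst. 26, 2013.

\bibitem{WKR} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, \emph{A
data-driven approximation of the Koopman operator: Extending dynamic mode
decomposition}, J. Nonlinear Sci., 25 (2015), pp.~1307--1346.

\bibitem{XVGI} Y.~Xu, C.~Valva, B.~Gao, and I.~Ishikawa, \emph{Learning
Kolmogorov backward operators for spectral analysis and forecasting: A
data-driven variational Galerkin framework}, arXiv:2610.39580, 2026.

\bibitem{ZWN} Z.~Zhang, H.~Wu, and F.~No\'e, \emph{Observable dynamic mode
decomposition for goal-oriented model reduction}, arXiv:2612.03680, 2026.

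\end{thebibliography}
\end{document}
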